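\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\depth}{\mathit{depth}}
\newcommand{\bits}{\{0,1\}}

\title{A Short Proof of the Cubic Bound of CFLOBDDs against BDDs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Context-Free-Language Ordered Binary Decision Diagrams (CFLOBDDs) extend Binary
Decision Diagrams (BDDs) with a kind of procedure call. They can be exponentially
smaller than BDDs. How much larger can they be? Zhi and Reps gave the answer:
\begin{quote}
If $B$ is the quasi-reduced BDD of a function of $n=2^k$ Boolean variables, and
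$C$ is its CFLOBDD for the same variable ordering, then $|C|=\OO(|B|^3)$, and the
exponent cannot be lowered.
\end{quote}
Their proof follows paths through the two diagrams to work out how the parts of
$C$ relate to the parts of $B$. This paper gives a shorter, self-contained proof.
We build $C$ from $B$ by one recursion, in which every vertex and edge is named by
at most three nodes of $B$. Counting the names gives all three bounds of Zhi and
Reps (on groupings, vertices, and edges), and their tightness can be read off the
same recursion.
\end{abstract}

\section{Introduction}\label{sec:intro}

A BDD \cite{Bryant,Wegener} compresses a decision tree by sharing equal subtrees.
A CFLOBDD \cite{SCR} is made of procedures, called \emph{groupings}. Each grouping
makes one call to read the first half of its variables and another call to read the
second half. Sistla et al.\ \cite{SCR} showed that this organization can save an
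exponential factor over BDDs, and asked whether it can also lose one. Zhi and Reps
\cite{ZR} proved that it cannot.

\begin{theorem}[Zhi and Reps]\label{thm:main}
Let $f:\bits^n\to V$, where $n=2^k$ and $V$ is any set of values. Let $B$ be the
quasi-reduced BDD for $f$, and $C$ the CFLOBDD for $f$ with the same variable
ordering.
\begin{enumerate}
\item[(a)] $C$ has $\OO(|B|\log|B|)$ groupings, $\OO(|B|^2)$ vertices, and
$\OO(|B|^3)$ edges.
\item[(b)] There is a family of $\bits$-valued functions, with variable orderings,
for which $|B|$ is unbounded and $C$ has $\Omega(|B|\log|B|)$ groupings,
$\Omega(|B|^2)$ vertices, and $\Omega(|B|^3)$ edges.
\end{enumerate}
\end{theorem}

The proof in \cite{ZR} takes $C$ as given and analyzes it. It defines a relation
between nodes of $B$ and groupings of $C$ by means of matched paths, and proves an
alignment theorem for that relation. It shows that related objects behave alike,
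by extending partial assignments until they reach different terminal values. It
then turns the relation into a mapping and estimates nested sums over levels and
depths.

We go in the opposite direction, and none of those steps is needed.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\emph{The natural divide-and-conquer simulation of
$B$ already satisfies the structural invariants of CFLOBDDs. It therefore is $C$,
and its parts come labeled with nodes of $B$.}}}
\end{center}

The upper bounds take one definition, one lemma, and a table. The only other
ingredient is that a function has just one CFLOBDD \cite[Thm.~4.3]{SCR}. This fact
gives the phrase ``the CFLOBDD for $f$'' its meaning, and the proof in \cite{ZR}
uses it too. We include a half-page proof of it, so that our argument rests on the
definitions alone.

The labels also give a by-product. If the \emph{fully} reduced BDD for the same
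ordering has $M$ nodes, then $|C|=\OO(M^3+M^2\log n)$. The bound stated for that
case in \cite{ZR} is $\OO(n^3M^3)$.

\paragraph{Organization.}
\S\ref{sec:background} fixes definitions, and \S\ref{sec:overview} explains the
idea. \S\ref{sec:construction} builds $C$ from $B$. \S\ref{sec:counting} proves
Theorem~\ref{thm:main}(a) and the by-product, and \S\ref{sec:tight} proves
Theorem~\ref{thm:main}(b). \S\ref{sec:related} describes earlier work, and
\S\ref{sec:conclusion} closes the paper. Appendix~\ref{app:canon} proves
canonicity.

\section{Background and Terminology}\label{sec:background}

Fix $f:\bits^n\to V$ with $n=2^k$, and fix a variable ordering. We write
assignments as binary words in that ordering.

\subsection{Binary Decision Diagrams}

The nodes of the \emph{quasi-reduced} BDD $B$ at depth $d$, for $0\le d\le n$, are
the distinct \emph{residual functions} $y\mapsto f(py)$ with $p\in\bits^d$. The
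root is $f$, and the leaves, at depth $n$, are the values that $f$ takes. For a
node $u$ and a word $x$ of length at most $n-\depth(u)$, we write $u\cdot x$ for
the node $y\mapsto u(xy)$. The successors of $u$ are $u\cdot0$ and $u\cdot1$, so
$u\cdot x$ is the node reached from $u$ by reading $x$.

Because nodes are functions, any two nodes $v,v'$ of the same depth satisfy, for
each $h\le n-\depth(v)$,
\begin{equation}\label{eq:reduced}
v\cdot y=v'\cdot y\ \text{ for all } y\in\bits^h
\quad\Longrightarrow\quad v=v'.
\end{equation}

\subsection{Context-Free-Language Ordered Binary Decision Diagrams}

The following is the definition of Sistla et al.\ \cite[Defs.~3.1 and 4.1]{SCR},
written recursively. The invariants are numbered as in \cite[Def.~A.1]{ZR}.

\begin{definition}\label{def:cflobdd}
A \emph{proto-CFLOBDD} $g$ at level $l$ has an entry vertex and exit vertices
$1,\dots,e$. It sends each word $z\in\bits^{2^l}$ to an exit $g(z)$.

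There are two proto-CFLOBDDs at level $0$. The \emph{fork} has two exits, with
$g(0)=1$ and $g(1)=2$. The \emph{don't-care} has one exit.

At a level $l\ge1$, $g$ also has middle vertices $1,\dots,m$. It consists of an
\emph{A-callee} $a$ and, for each middle vertex $j$, a \emph{B-callee} $b_j$ and a
\emph{return tuple} $r_j$. The callees are proto-CFLOBDDs at level $l-1$. The
tuple $r_j$ gives, for each exit $p$ of $b_j$, the exit $r_j[p]$ of $g$ to which
$p$ returns. The following \emph{structural invariants} must hold.
\begin{itemize}
\item[(1)] $a$ has $m$ exits, and its exit $j$ returns to middle vertex $j$.
\item[(2a)] No tuple $r_j$ has a repeated entry.
\item[(2b)] Keeping only the first occurrence of each entry in the concatenation
$r_1r_2\cdots r_m$ leaves the sequence $1,2,\dots,e$.
\item[(3)] Equal proto-CFLOBDDs are stored only once.
\item[(4)] The pairs $(b_1,r_1),\dots,(b_m,r_m)$ are pairwise different.
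\end{itemize}
For words $x,y$ of length $2^{l-1}$, following the matched calls and returns gives
\begin{equation}\label{eq:semantics}
g(xy)=r_j[\,b_j(y)\,],\qquad\text{where } j=a(x).
\end{equation}

A \emph{CFLOBDD} is a proto-CFLOBDD $g$ at level $k$, its \emph{head}, together
with pairwise different values, one for each exit of $g$ (invariants 5 and 6). It
represents the function that maps $z$ to the value of exit $g(z)$.
\end{definition}

Two proto-CFLOBDDs at a level $l\ge1$ are \emph{equal} if their corresponding
callees and return tuples are equal. Invariant (3) is thus only a rule about
storage: we may treat proto-CFLOBDDs as values, provided that each different one
is counted once. Our wording of (2b) makes explicit that every exit is the target
of some return edge. This convention is implicit in \cite{SCR,ZR}; without it, one
could pad a diagram with arbitrarily many unused exits.

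\begin{theorem}[Canonicity {\cite[Thm.~4.3]{SCR}}]\label{thm:canon}
Two level-$k$ CFLOBDDs that represent the same function under the same variable
ordering are equal.
\end{theorem}

A proof is in Appendix~\ref{app:canon}.

\subsection{Terminology Conventions}

We measure sizes as in \cite{ZR}.
\begin{itemize}
\item $|B|$ is the number of nodes of $B$. Every depth has a node, so $|B|>2^k$.
\item A \emph{grouping} is the top layer of a proto-CFLOBDD, and we use one name
for both. The groupings of $C$ are those reachable from the head by calls.
\item A grouping at a level $l\ge1$ owns its vertices, one A-call edge, one
A-return edge and one B-call edge per middle vertex, and one B-return edge per
entry of its return tuples. A grouping at level $0$ has two edges.
\item $|C|$ is the total number of vertices and edges. The values and the edges
leading to them are left out; they would add only $\OO(|B|)$.
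\end{itemize}

\section{Overview}\label{sec:overview}

Consider the task ``starting at node $u$, read $2^l$ bits and report the node of
$B$ that is reached.'' It can be done with two calls. The first reads $2^{l-1}$
bits from $u$ and arrives at some node $v$. The second reads $2^{l-1}$ bits from
$v$ and arrives at some node $w$. So there is one procedure for each pair $(u,l)$,
and one way to return from a second call for each triple $(u,v,w)$. This is where
the cube comes from. The copies cannot multiply from level to level, because a
procedure depends on $(u,l)$ and not on its caller.

It remains to see that these procedures obey the invariants. Only invariant (4)
needs an argument, and that argument is \eqref{eq:reduced}.

\section{Constructing $C$ from $B$}\label{sec:construction}

\begin{definition}\label{def:G}
For each node $u$ and level $l$ with $\depth(u)+2^l\le n$, we define a structure
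$G(u,l)$ and a list $E(u,l)$ of distinct nodes at depth $\depth(u)+2^l$. The $i$th
node of $E(u,l)$ is called the \emph{label} of exit $i$ of $G(u,l)$.
\begin{itemize}
\item Let $l=0$. If $u\cdot0\ne u\cdot1$, then $G(u,0)$ is the fork and
$E(u,0)=(u\cdot0,\,u\cdot1)$. Otherwise, $G(u,0)$ is the don't-care and
$E(u,0)=(u\cdot0)$.
\item Let $l\ge1$, and let $E(u,l-1)=(v_1,\dots,v_m)$. The A-callee is $G(u,l-1)$,
and its exit $j$ returns to middle vertex $j$. The $j$th B-callee is
$G(v_j,l-1)$. The list $E(u,l)$ is the concatenation
\[
E(v_1,l-1)\ E(v_2,l-1)\ \cdots\ E(v_m,l-1)
\]
with only the first occurrence of each node kept. Each exit of a B-callee returns
to the exit of $G(u,l)$ that has the same label.
\end{itemize}
\end{definition}

The labels are not part of the structure, so different nodes $u$ may give the same
$G(u,l)$.

\begin{example}
Let $f(x_0,x_1)=x_0\wedge\neg x_1$. The nodes at depth $1$ are the constant
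function $v_1=0$ and the function $v_2=\neg x_1$. We have $E(f,0)=(v_1,v_2)$,
$E(v_1,0)=(0)$, and $E(v_2,0)=(1,0)$. The concatenation of the last two lists is
$(0,1,0)$, so $E(f,1)=(0,1)$, and the return tuples of $G(f,1)$ are $[1]$ and
$[2,1]$. Both $G(f,0)$ and $G(v_2,0)$ are the fork. Up to the names of the two
values, this is the diagram in \cite[Fig.~2]{ZR}.
\end{example}

\begin{lemma}\label{lem:G}
Let $\depth(u)+2^l\le n$.
\begin{enumerate}
\item[(a)] The nodes of $E(u,l)$ are exactly the nodes $u\cdot z$ with
$z\in\bits^{2^l}$, and $G(u,l)$ sends $z$ to the exit labeled $u\cdot z$.
\item[(b)] $G(u,l)$ is a proto-CFLOBDD.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $l$. Both claims are immediate for $l=0$, so let $l\ge1$, and
let $x,y$ range over words of length $2^{l-1}$.

(a) The nodes $v_j$ are the nodes $u\cdot x$, so the nodes of $E(u,l)$ are the
nodes $(u\cdot x)\cdot y=u\cdot xy$. The A-callee takes $x$ to the middle vertex
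$j$ with $v_j=u\cdot x$. The $j$th B-callee takes $y$ to its exit labeled
$v_j\cdot y=u\cdot xy$, and the return edge preserves that label.

(b) Invariant (1) holds by definition, and (3) is met by storing equal structures
once. Invariant (2a) holds because $E(v_j,l-1)$ has no repetitions. Invariant (2b)
holds because $E(u,l)$ numbers the exits in order of first occurrence. For (4),
suppose that $(b_i,r_i)=(b_j,r_j)$. Then each $y$ leads from middle vertices $i$
and $j$ to one and the same exit, whose label is both $v_i\cdot y$ and
$v_j\cdot y$. By \eqref{eq:reduced}, $v_i=v_j$, and so $i=j$.
\end{proof}

\begin{theorem}\label{thm:C}
$C$ has head $G(f,k)$ and values $E(f,k)$. In particular, every grouping of $C$ is
of the form $G(u,l)$.
\end{theorem}

\begin{proof}
$E(f,k)$ is a list of distinct leaves, that is, of distinct values. By
Lemma~\ref{lem:G}, $G(f,k)$ with these values is a CFLOBDD, and it maps $z$ to
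$f\cdot z=f(z)$. By Theorem~\ref{thm:canon}, it is $C$. The last claim follows
because the callees of any $G(u,l)$ are again of that form.
\end{proof}

\section{The Counting Results}\label{sec:counting}

\subsection{Groupings, Vertices, and Edges}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Name the parts of $G(u,l)$ as in the table below, where $v\in E(u,l-1)$ in the
second and fourth rows. The last column bounds the number of names over all $u$
and $l$.

\begin{center}
\begin{tabular}{lll}
\hline
Part of $G(u,l)$ & Name & Number\\
\hline
the grouping, with its entry vertex and A-call edge & $(u,l)$ & $\le(k+1)|B|$\\
a middle vertex, with its A-return and B-call edges & $(u,v)$ & $\le|B|^2$\\
an exit vertex, labeled $w\in E(u,l)$ & $(u,w)$ & $\le|B|^2$\\
a B-return edge, from exit $w\in E(v,l-1)$ of $G(v,l-1)$ & $(u,v,w)$ & $\le|B|^3$\\
\hline
\end{tabular}
\end{center}

In the last three rows the name need not mention $l$, because $l$ can be recovered
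from $\depth(v)-\depth(u)=2^{l-1}$ or from $\depth(w)-\depth(u)=2^l$. Hence, within
each row, a name determines the part that it names. By Theorem~\ref{thm:C}, every
part of $C$ has at least one name, except for the at most four edges at level $0$.
Since $k<\log_2|B|$, the three bounds follow.
\end{proof}

\subsection{Fully Reduced BDDs}

This subsection is not needed for Theorem~\ref{thm:main}. The fully reduced BDD is
obtained from $B$ by skipping every node whose two successors coincide. Each node
$u$ of $B$ has an image $\hat u$ in it. The image tests the first variable on which
$u$ depends, or is a leaf if $u$ is constant. Different nodes of the same depth
have different images.

\begin{proposition}\label{prop:robdd}
If the fully reduced BDD for $f$, with the same variable ordering as $C$, has $M$
nodes (leaves included), then $|C|=\OO(M^3+M^2\log n)$.
\end{proposition}

\begin{proof}
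For each $l$, cut the variables into consecutive \emph{blocks} of length $2^l$.
The recursion that starts at $(f,k)$ visits only pairs $(u,l)$ in which $\depth(u)$
is a multiple of $2^l$, so each such $G(u,l)$ reads one block.

If $u$ depends on no variable of that block, then, by induction on $l$, $G(u,l)$
has one exit and at most one middle vertex, and is the same for all such $u$.
These groupings contribute $\OO(k+1)$ to $|C|$.

For every other pair, the block contains the variable tested by $\hat u$. So
$(\hat u,l)$ determines the block, hence $\depth(u)$, hence $u$. There are thus at
most $(k+1)M$ such groupings. Each has at most $M$ middle vertices and $M$ exits,
so their parts other than B-return edges number $\OO((k+1)M^2)$.

A B-return edge $(u,v,w)$ of such a grouping is determined by
$(l,\hat u,\hat v,\hat w)$. At most $2kM^2$ of these tuples have $\hat u=\hat v$ or
$\hat v=\hat w$. In the others, $\hat u$ tests a variable in the first half of the
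block, and $\hat v$ tests one in the second half. Then $l$ is the least level at
which these two variables share a block, so there are at most $M^3$ such tuples.
\end{proof}

\section{Tight Instances}\label{sec:tight}

We use the functions of Zhi and Reps \cite[Def.~6.1]{ZR} and count the same
groupings that they do. Definition~\ref{def:G} makes the verification direct.

\begin{definition}
Let $k\ge7$, $n=2^k$, and $h=n/8$, so that $h\ge2k$. Call $4h$, $5h$, and $6h$ the
\emph{cuts}. A word of length $n$ \emph{passes} cut $c$ if the last $k$ of its
first $c$ bits equal the next $k$ bits, in order. Let $f_k$ be $1$ on the words
that pass all three cuts, and $0$ on all others.
\end{definition}

Since $h\ge2k$, the three tests involve disjoint sets of bits.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $B$ and $C$ be the diagrams for $f_k$.

\emph{The size of $B$.}
A prefix that already contains a mismatch has the zero function as its residual.
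The residual of any other prefix of length $d$ is determined by the bits that have
been read and still await comparison. There are $k-|d-c|$ such bits if $|d-c|<k$
for a cut $c$, and none otherwise. Therefore
\[
n<|B|\le2(n+1)+3\sum_{|i|<k}2^{k-|i|}\le11n+2 .
\]
It now suffices to find $\Omega(kn)$ groupings, $n^2$ vertices, and $n^3$ edges
in $C$.

For a cut $c$ and $s\in\bits^k$, let $u_{c,s}=f_k\cdot0^{c-k}s$. This function is
$1$ exactly on the words that begin with $s$ and pass the later cuts, among them
$s0\cdots0$. So the $n$ nodes $u_{c,s}$ at depth $c$ are distinct. Moreover,
\begin{equation}\label{eq:reach}
u_{c,s}\cdot s\,0^{h-2k}\,t=u_{c+h,t}
\qquad\text{for } c\in\{4h,5h\}\text{ and all } s,t\in\bits^k .
\end{equation}

\emph{Groupings.}
Since $4h=2^{k-1}$, each $G(u_{4h,s},k-1)$ is a B-callee of the head. Following
A-calls shows that $G(u_{4h,s},l)$ belongs to $C$ for every $l\le k-1$. We claim
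that for each $l$ with $\log_2k\le l\le k-1$, these $n$ groupings are different.

Given $s\ne t$, choose a third word $q\in\bits^k$, and pad $s$ and $q$ with zeros
to length $2^l$. From $u_{4h,t}$, both padded words lead to the zero function. From
$u_{4h,s}$, only the second does. By Lemma~\ref{lem:G}(a), the two words reach the
same exit in $G(u_{4h,t},l)$ and different exits in $G(u_{4h,s},l)$. This proves
the claim, and $C$ has at least $(k-\lceil\log_2k\rceil)\,n$ groupings.

\emph{Vertices and edges.}
Take the $n$ different groupings $G(u_{4h,s},k-2)$. Their callees read
$2^{k-3}=h$ bits each. By \eqref{eq:reach} and Lemma~\ref{lem:G}(a), each of these
groupings has a middle vertex for each of the $n$ nodes $u_{5h,t}$. For the same
reason, the B-callee $G(u_{5h,t},k-3)$ has an exit for each of the $n$ nodes
$u_{6h,t'}$, and each of those exits has its own return edge. So $C$ has at least
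$n^2$ middle vertices and at least $n^3$ B-return edges.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{The proof of Zhi and Reps.}
Theorem~\ref{thm:main} and the functions $f_k$ are due to Zhi and Reps \cite{ZR},
and theirs is the only earlier proof that we know. The insight that a level-$l$
grouping is determined by one BDD node is also theirs; they call its consequence
``level locality'' \cite[\S3.2]{ZR}. When $\depth(u)$ is a multiple of $2^l$, our
$G(u,l)$ is their $\Phi(u,l)$, and Lemma~\ref{lem:G}(a) corresponds to their
Lemma~4.5. They remark in their conclusion that this correspondence yields a
polynomial-time conversion from BDDs to CFLOBDDs.

What we change is the order of the argument. When the conversion comes first, the
correspondence holds by construction, and no path ever has to be followed out of
the grouping under consideration. Naming the parts by tuples of nodes then
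replaces the sums of \cite[\S5]{ZR}.

\paragraph{Folding a decision tree.}
Sistla et al.\ \cite[\S4.2 and App.~C]{SCR} obtain a CFLOBDD by folding a decision
tree, halving its height and numbering classes from left to right.
Definition~\ref{def:G} can be seen as that folding carried out on the nodes of $B$,
where equal subtrees are already shared. Appendix~\ref{app:canon} reproves their
canonicity theorem in the style of the Myhill--Nerode theorem, using their view of
a proto-CFLOBDD as a partition of words \cite[\S6]{SCRext}.

\paragraph{Splitting a computation at its midpoint.}
The recursion itself is classical. It drives Savitch's theorem \cite{Savitch}, and
indexing by start, middle, and end states goes back at least to the grammar
construction of Bar-Hillel, Perles, and Shamir \cite{BPS}. Zhang et al.\
\cite[\S4.1]{Zhang} use a similar labeling to move a probabilistic circuit from a
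linear variable tree to another contiguous one. Berkholz, Micun, and Razgon
\cite{BMR} convert BDDs into canonical tree decision diagrams, in time polynomial
in the sizes of the input and the output. These constructions have other targets
and do not address the invariants of CFLOBDDs.

\section{Conclusion}\label{sec:conclusion}

For a fixed variable ordering, the CFLOBDD of a function is the midpoint recursion
on its quasi-reduced BDD, with equal procedures stored once. Its groupings are
named by a node and a level, its middle and exit vertices by two nodes, and its
B-return edges by three. These three kinds of names account for the three bounds
of Zhi and Reps.

\paragraph{Future Work.}
Our argument uses the same ordering in both diagrams. It says nothing about the
question, raised in \cite{ZR}, of whether a better bound holds when the CFLOBDD
may choose its own ordering.

\appendix
\section{The Proof of Theorem~\ref{thm:canon}}\label{app:canon}

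Every exit of a proto-CFLOBDD $g$ is reached by some word. This is clear at level
$0$. At a higher level, (2b) says that the exit is some $r_j[p]$. By induction,
there are words $x,y$ with $a(x)=j$ and $b_j(y)=p$, and then $g(xy)=r_j[p]$.

Write $z\sim z'$ when $g(z)=g(z')$, and call $\sim$ the \emph{partition} of $g$.

\begin{lemma}\label{lem:partition}
A proto-CFLOBDD is determined by its level and its partition.
\end{lemma}

\begin{proof}
We use induction on the level $l$. The fork and the don't-care have different
partitions. For $l\ge1$, we recover $g$ from $\sim$ in three steps, with
$x,x',y,y'$ ranging over words of length $2^{l-1}$.

\emph{The B-callee used after $x$.}
By \eqref{eq:semantics} and (2a), $b_{a(x)}(y)=b_{a(x)}(y')$ if and only if
$xy\sim xy'$. By induction, $\sim$ and $x$ determine $b_{a(x)}$.

\emph{The A-callee.}
We claim that $a(x)=a(x')$ if and only if $xy\sim x'y$ for all $y$. The forward
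direction follows from \eqref{eq:semantics}. Conversely, suppose that $xy\sim x'y$
for all $y$. Then $xy\sim xy'$ if and only if $x'y\sim x'y'$, so by the first step
$b_{a(x)}$ and $b_{a(x')}$ are the same callee $b$. By \eqref{eq:semantics},
$r_{a(x)}$ and $r_{a(x')}$ agree at every $b(y)$, and hence at every exit of $b$.
Invariant (4) now gives $a(x)=a(x')$, which proves the claim. By induction, $\sim$
determines $a$. Every middle vertex is some $a(x)$, so $\sim$ also determines
$b_1,\dots,b_m$.

\emph{The return tuples.}
Their lengths are now known, and $r_j[p]=g(xy)$ for any $x,y$ with $a(x)=j$ and
$b_j(y)=p$. So $\sim$ determines which entries of $r_1\cdots r_m$ are equal to one
another. By (2b), this determines the entries themselves and the number of exits.
\end{proof}

Now take any CFLOBDD for $f$. Its values are distinct, so the partition of its head
is given by $z\sim z'\iff f(z)=f(z')$. By Lemma~\ref{lem:partition}, $f$ determines
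the head. Every exit is reached by some word $z$ and must have the value $f(z)$, so
$f$ determines the values as well. This proves Theorem~\ref{thm:canon}. \qed

\end{document}
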